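# Causal Bandit over Unknown Graphs with Latent Confounders: Minimax Regret under Non-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax regret of the causal bandit problem with atomic interventions on $K$ variables of a linear structural equation model. The graph is unknown and there may be any number of latent confounders. We assume light tails, a bounded covariance spectrum and a lower bound on the noise variances, but no sparsity, faithfulness or identifiability gap. With Gaussian noise, a single hidden confounder forces the unstructured rate $\min\{T,\sqrt{KT}\}$ over $T$ rounds, however much observational data are available. When the noise is bounded away from Gaussian, the minimax regret is $\sqrt{K_{\rm eff}T}$ up to a logarithmic factor, where

$$K_{\rm eff}=\min\Big\{K,\ \min\{r,\sqrt T\}+\frac{T}{\sqrt{N+T}}\Big\},$$

$N$ is the observational sample size, and $r\ge1$ bounds the number of non-Gaussian confounders. In particular, regret $O(T^{3/4}\log^{1/4}(KT))$ is attainable on every graph, with any number of confounders and no observational data. The algorithms replace backdoor adjustment sets by a bounded list of candidate effects, obtained from the complex zeros of moment generating functions.

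## 1. Introduction

### 1.1 Multi-armed bandit

A learner facing $K$ unrelated arms for $T$ rounds incurs worst-case regret of order $\min\{T,\sqrt{KT}\}$, which upper confidence bound (UCB) rules attain up to a logarithm [1, 2]. An arm that has not been tried may be the best one, so no useful guarantee is possible when $K\ge T$. This regime is common when the arms are perturbations of the variables of a large system.

### 1.2 Causal bandit

In the causal bandit of Lattimore et al. [3], the arms are interventions in one causal model, so data collected under one arm can be informative about the others. Several papers treat an unknown graph. Lu et al. [4] and Konobeev et al. [5] locate the parents of the reward with few interventions, for suitable graphs and under lower bounds on effect sizes. Yan and Tajer [6] study linear models without confounders and pay an additive term linear in the number of nodes. Elahi et al. [7] allow confounders and first learn part of the graph. Shahverdikondori et al. [8] show that, without distributional assumptions, unknown reward parents already force a polynomial dependence on the number of variables under atomic interventions.

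The closest work is that of Zhao and Zhou [9], who ask whether observational data can remove $K$ from the regret when the graph is unknown. Their BA-UCB algorithm, for Gaussian linear models, selects adjustment sets whose observational estimates agree with experimental ones. Given enough observational data, the leading terms of its regret bound are of order $\sqrt{T\log T}+\sqrt{K_1T\log T}$, where $K_1$ counts the arms without a usable adjustment set. However, BA-UCB experiments on every variable, and the bound contains a further term of order $K\delta_0^{-2}\log T$, where $\delta_0$ is an assumed lower bound on the bias of invalid adjustment sets. It therefore gives no guarantee for $K\ge T$, and none that is uniform over models.

### 1.3 Contributions of this work

We show that, under latent confounding, the noise distribution decides whether $K$ can be removed. It cannot be removed for Gaussian noise (Theorem 3). For sub-Gaussian noise at a positive distance from the normal law, only a logarithm of $K$ remains. Theorem 1 gives matching upper and lower bounds, up to a logarithmic factor, simultaneously in $K$, $T$, $N$ and $r$. To our knowledge, this is the first regret bound with logarithmic dependence on $K$ for unknown, arbitrarily dense graphs with arbitrarily many confounders.

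Non-Gaussianity is a classical tool for causal identification [10]. With latent confounders, it determines each effect up to finitely many possibilities [11, 12]. These are generically the roots of a polynomial built from cumulants, whose degree grows with the number of confounders [13, 14]. The high-dimensional guarantees of Wang and Drton [15] require controlled in-degree, a faithfulness condition and no confounders. Jin et al. [16] find a different Gaussian barrier in partially linear models. A bandit algorithm needs more than these results supply: its confidence sets must be valid for all parameter values, and must rule out almost all arms before any is played.

Section 2 states the problem. Sections 3 and 4 present the algorithm and its regret analysis. Section 5 removes the need for observational data, and Section 6 discusses limitations. Proofs are in the supplementary material.

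## 2. Problem formulation

Let $K\ge2$, $p=K+1$ and $X=(X_1,\dots,X_p)^\top$, with reward $Y=X_p$. For an unknown directed acyclic graph,

$$X_j=\sum_{i\in{\rm pa}(j)}\beta_{ij}X_i+\omega_j\xi_j+\sum_{k>p}\gamma_{jk}\xi_k,\qquad j=1,\dots,p. \tag{1}$$

The finitely many *sources* $\xi_k$ are independent, with mean zero, unit variance and unknown laws. For $j\le p$, we call $\xi_j$ the *own noise* of node $j$. The sources with $k>p$ are latent confounders. Fix known constants $L,\Lambda\ge1$, $0<\omega\le1/2$ and $0<\kappa\le1/4$.

**Assumption 1** (Scale and tails). For every $j$, ${\rm Var}(X_j)\le1$ and $\omega_j\ge\omega$. The largest eigenvalue of ${\rm Cov}(X)$ is at most $\Lambda$. Every source satisfies $\mathbb Ee^{t\xi_k}\le e^{L^2t^2/2}$ for all real $t$.

**Assumption 2** (Non-Gaussianity). For every $j\le K$, $\sup_x|\mathbb P(\xi_j\le x)-\Phi(x)|\ge\kappa$, where $\Phi$ is the standard normal distribution function.

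For $r\in\{1,2,\dots,\infty\}$, let $\mathcal M(K,r)$ be the class of models that satisfy both assumptions and have at most $r$ non-Gaussian latent sources. The number of Gaussian latent sources is unrestricted.

Solving (1) gives $X=A\xi$. Let $\tau_i=(\tau_{ji})_{j\le p}$ be column $i$ of $(I-B)^{-\top}$, where $B=(\beta_{ij})$. Thus $\tau_{ji}$ is the total effect of $X_i$ on $X_j$, and $\mu_i=\tau_{pi}$ is its effect on the reward. Acyclicity and Assumption 1 give

$$A_{\cdot i}=\omega_i\tau_i\ \ (i\le p),\qquad \tau_{ii}=1,\qquad \tau_{ij}\tau_{ji}=0\ \ (i\ne j), \tag{2}$$

$$\sum_kA_{jk}^2\le1,\qquad\sum_jA_{jk}^2\le\Lambda,\qquad|\tau_{ji}|\le\omega^{-1},\qquad\sum_i\mu_i^2\le\omega^{-2}. \tag{3}$$

Under $do(X_i=x)$, the observed vector is distributed as

$$X+\tau_i(x-X_i), \tag{4}$$

because this vector has $i$th coordinate $x$ and solves the other equations of (1).

We use the two-sided arm set of [9]: $do(X_i=x)$ with $i\le K$ and $x=\pm1$. Arm $(i,x)$ has mean reward $x\mu_i$, and the best mean is $\mu^*=\max_{i\le K}|\mu_i|$. The learner first receives $N\ge0$ independent observational samples. In round $t$ it chooses an arm $(I_t,x_t)$ and observes one draw of the whole vector (4). Its cumulative regret is

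$$\mathcal R_T=\mathbb E\sum_{t=1}^T(\mu^*-x_t\mu_{I_t}).$$

Each round costs at most $2\mu^*\le2/\omega$. Throughout, $\ell=\log(2pT)$.

## 3. The CM-UCB algorithm

### 3.1 The main idea

By (2), $\tau_i$ is one of the normalized columns $A_{\cdot k}/A_{ik}$. Cumulants are weighted sums over the columns. For example,

$${\rm cum}(X_i,X_i,Y,Y)=\sum_k{\rm cum}_4(\xi_k)A_{ik}^2A_{pk}^2.$$

If all the weights were positive, a small value of this sum would certify that $\mu_i$ is small. In general the weights can vanish or cancel.

We instead weight each source by a count of complex zeros of its moment generating function. These weights are nonnegative integers. Their total is bounded independently of the number of sources, and the own noise always has positive weight.

The connection between zeros and normality is classical [17]; see [18] for quantitative forms. We also borrow derivatives of the log generating function away from the origin from independent component analysis [19, 20], and contour integrals for sums over zeros from [21].

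### 3.2 Identification of candidate effects

For use in Section 5, we work in slightly greater generality. Call $X=A\xi$ a *regular mixture* if its sources are independent and standardized, they satisfy the tail bound of Assumption 1, and $A$ satisfies the first two inequalities in (3). Source $k$ is *visible* at $i$ if $|A_{ik}|\ge\omega$ and $\xi_k$ satisfies the inequality in Assumption 2. In our model, source $i$ is visible at $i$ for every $i\le K$. Put

$$\rho=\frac{30L^2}{\kappa\omega},\qquad H=4L\rho,\qquad M=\lceil H^2\rceil,\qquad D=M^2+2. \tag{5}$$

Let $\varphi_k(z)=\mathbb Ee^{z\xi_k}$ and $F_i(u)=\mathbb Ee^{uX_i}=\prod_k\varphi_k(A_{ik}u)$. These are entire functions. A radius $\rho_i\in[\rho,2\rho]$ is *admissible* if $F_i$ has no zero on $|u|=\rho_i$. Given such a radius, let $m_{ik}$ be the number of zeros of $u\mapsto\varphi_k(A_{ik}u)$ in $|u|<\rho_i$, counted with multiplicity. The *candidate measure* of node $i$ is

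$$\nu_i=\sum_{k:\,m_{ik}>0}m_{ik}\,\delta_{A_{\cdot k}/A_{ik}}.$$

For a tuple $\alpha=(j_1,\dots,j_q)$ of indices, write $\theta_\alpha=\theta_{j_1}\cdots\theta_{j_q}$ and $F_{i,\alpha}(u)=\mathbb E[X_\alpha e^{uX_i}]$. Define

$$Q_{i,\alpha}(u)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{b\in\pi}\frac{F_{i,b}(u)}{F_i(u)}, \tag{6}$$

where $\pi$ ranges over the partitions of the $q$ positions of $\alpha$, and each block $b$ is read as a subtuple.

**Lemma 1.** For a regular mixture and any admissible radii, the following hold.

(a) If source $k$ is visible at $i$, then $m_{ik}\ge1$.

(b) $m_{ik}\le H^2A_{ik}^2$. Hence $\nu_i$ has mass at most $H^2$ and is supported in $[-H,H]^p$.

(c) The scores $s_i=\int\theta_p^2\,d\nu_i$ satisfy $\sum_is_i\le H^4\Lambda$.

(d) For every tuple $\alpha$ of length $q\ge1$,

$$\int\theta_\alpha\,d\nu_i=\frac{(-1)^{q-1}}{(q-1)!}\,\frac1{2\pi\sqrt{-1}}\oint_{|u|=\rho_i}u^{q-1}Q_{i,\alpha}(u)\,du. \tag{7}$$

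Since $\theta_i=1$ on the support of $\nu_i$, taking $\alpha=(i)$ also gives its mass, which we regard as the moment of degree zero. For a failure probability $\delta\le1/2$, we estimate the moments in three steps.

1. Form $G=\lceil8\log(p^{D+2}/\delta)\rceil$ disjoint blocks of $\lfloor N/G\rfloor$ observations. For each $i$ and each tuple $\alpha$ of length $0,\dots,D$, compute the empirical version of $F_{i,\alpha}$ on every block. Keep the version that is the center of the smallest closed ball containing more than half of them, in the supremum norm on $|u|\le2\rho$. This is the metric median-of-means rule [22].
2. Choose $\rho_i\in[\rho,2\rho]$ to maximize $\min_{|u|=\rho_i}|\widehat F_i(u)|$.
3. Substitute the estimates into (6) and (7), and take real parts.

**Lemma 2.** There is $C_0=C_0(L,\kappa,\omega)$ with the following property. Suppose that $X$ is a regular mixture and

$$\eta:=C_0\sqrt{\log(p/\delta)/N}\le1.$$

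With probability at least $1-\delta$, all selected radii are admissible, and all moments of degree at most $D$ of all the corresponding measures $\nu_i$ are estimated within $\eta$.

A first consequence is a screening rule that uses only the pairs $(X_i,Y)$.

**Proposition 1** (Screening). Let $0<\varepsilon\le1$ and $N\ge16C_0^2\varepsilon^{-4}\log(p/\delta)$. For a regular mixture, let $\widehat S=\{i\le K:\hat s_i\ge3\varepsilon^2/4\}$. With probability at least $1-\delta$,

$$|\widehat S|\le2H^4\Lambda/\varepsilon^2,$$

and $\widehat S$ contains every $i\le K$ that has a visible source $k$ with $|A_{pk}/A_{ik}|\ge\varepsilon$. In $\mathcal M(K,\infty)$, it therefore contains every $i\le K$ with $|\mu_i|\ge\varepsilon$.

### 3.3 Algorithm description

Let $\mathcal J$ be the collection of coordinate sets $J$ with $p\in J$ and $|J|\le M+1$. Call a measure on $[-H,H]^J$ *feasible* for node $i$ if it is a sum of at most $M$ unit point masses and its moments of degree at most $D$ are within $\eta$ of the estimates for $\nu_i$. Let $\mathcal C_i(J)$ be the set of all atoms of feasible measures. If $\eta>1$ or $N=0$, put $\mathcal C_i(J)=[-H,H]^J$.

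Let $n_i$ be the number of plays of node $i$ so far, with either sign. Let $\hat\tau_i$ be the average over those plays of the observed vector multiplied by the sign used. Put $w(n)=(4L/\omega)\sqrt{\ell/n}$, with $w(0)=\infty$, and define

$$U(i,x)=\min_{J\in\mathcal J}\ \sup\big\{x\theta_p:\ \theta\in\mathcal C_i(J),\ \|\theta-(\hat\tau_i)_J\|_\infty\le w(n_i)\big\}. \tag{8}$$

An empty supremum is $-\infty$.

> **Algorithm 1: Candidate-measure UCB (CM-UCB)**
>
> 1. From the observational data, construct the sets $\mathcal C_i(J)$ with $\delta=1/(2T)$.
> 2. In each round, play an arm maximizing $U(i,x)$, and update $n_i$ and $\hat\tau_i$.

Using experiments to select among observational candidates is the principle of BA-UCB [9]. Restricting a UCB index by observational bounds goes back to Zhang and Bareinboim [23]. Algorithm 1 does not need to know $r$ or $\Lambda$.

## 4. Regret analysis

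### 4.1 Main results

Let $\mathcal R^*_T(K,N,r)$ be the infimum, over all policies, of the largest regret over $\mathcal M(K,r)$.

**Theorem 1.** There are a numerical constant $c>0$ and a constant $C=C(L,\kappa,\omega,\Lambda)$ such that, for all $K\ge2$, $T\ge1$, $N\ge0$ and $1\le r\le\infty$,

$$c\sqrt{K_{\rm eff}T}\le\mathcal R_T^*(K,N,r)\le C\sqrt{K_{\rm eff}T\ell},\qquad K_{\rm eff}=\min\Big\{K,\ \min\{r,\sqrt T\}+\frac T{\sqrt{N+T}}\Big\}.$$

If $K\ge16T^2$ and $N\le T$, the logarithm is also determined:

$$c\min\{T,T^{3/4}(\log K)^{1/4}\}\le\mathcal R^*_T(K,N,r)\le C\min\{T,T^{3/4}(\log K)^{1/4}\}.$$

The guarantee for Algorithm 1 counts only those confounders that imitate an own noise. Say that source $k$ is *near* node $i\le p$ if

$$|A_{ik}|\ge1/H\qquad\text{and}\qquad\|A_{\cdot k}/A_{ik}-\tau_i\|_\infty\le1/(2H). \tag{9}$$

Call a node $i\le K$ *aliased* if some non-Gaussian latent source is near it. Let $K_a$ be the number of aliased nodes.

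**Theorem 2.** For every model in $\mathcal M(K,r)$, we have $K_a\le r$, and the regret of Algorithm 1 satisfies

$$\mathcal R_T\le C\min\Big\{\sqrt{KT\ell},\ \ \sqrt{\Lambda T\ell}+\min\big\{\sqrt{K_aT\ell},\,T^{3/4}\ell^{1/4}\big\}+T(\ell/N)^{1/4}\Big\},$$

where $C$ depends only on $L$, $\kappa$ and $\omega$.

Neither non-Gaussianity nor the eigenvalue bound can be dropped.

**Theorem 3.** The following hold for every policy and every $N$.

(a) Some model that satisfies Assumption 1, has only Gaussian sources, and has at most one latent confounder gives $\mathcal R_T\ge c\min\{T,\sqrt{KT}\}$.

(b) Some model in $\mathcal M(K,1)$ gives $\mathcal R_T\ge\frac12\min\{T,\lfloor K/2\rfloor,\lfloor\Lambda/2\rfloor\}$.

### 4.2 Implications

Fix a standardized sub-Gaussian law for the own noises, allow arbitrary latent sources subject to Assumption 1, and let $K=\lceil T^a\rceil$ with $a\ge1$. Theorems 1 and 3(a) show that the minimax regret is $o(T)$ *if and only if that law is not Gaussian*. In the non-Gaussian case, sublinear regret remains possible whenever $\log K=o(T)$.

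Theorem 3(a) is consistent with [9]. In its hard models the gap $\delta_0$ is so small that the term $K\delta_0^{-2}\log T$ exceeds $T$. Those models have $K_1\le1$, so no algorithm attains the leading terms of the BA-UCB bound uniformly over Gaussian models.

For $K\ge\sqrt T$, Theorem 1 has three regimes, up to logarithms.

| Regime | Minimax regret |
|---|---|
| $N\le T$, or $r\ge\sqrt T$ | $T^{3/4}$ |
| $T\le N\le T^2/r^2$ | $TN^{-1/4}$ |
| $N\ge T^2/r^2$ and $r\le\sqrt T$ | $\sqrt{rT}$ |

The last row is a uniform guarantee of the kind sought in [9], with the number of confounders in place of the number of arms. Observational data begin to improve the rate at $N\approx T$ and stop doing so at $N\approx T^2/r^2$.

**Remark 1.** Theorem 1 also holds with $n_0$ initial observational samples and $n$ more per round, with $N=n_0+nT$. The lower bound is immediate. For the upper bound, restart at rounds $2^s$ with horizon $2^s$. For $s\ge1$, the effective number of arms of each epoch is at most a constant times $K_{\rm eff}$, and the epoch bounds sum geometrically.

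### 4.3 Proof outline

By Lemma 1(c), when $\mu^*>2\sqrt\eta$, Algorithm 1 plays only $O(\Lambda/\mu^{*2})$ nodes. After $O(\ell)$ plays of node $i$, the experiments exclude all candidates at a fixed distance from $\tau_i$. A polynomial interpolation argument then bounds the remaining uncertainty about $\mu_i$ by $O(\sqrt\eta)$ plus the spread of the atoms of $\nu_i$ close to $\tau_i$. By acyclicity, each source is near at most one node. The squared spreads therefore have a bounded sum, and at most $r$ of them are nonzero.

The lower bound uses two families. In the first, one confounder masks an effect $\varepsilon$ so that each sample taken elsewhere carries information $O(\varepsilon^4)$ about it. In the second, up to order $\varepsilon^{-2}$ confounders can each be exchanged with an own noise without changing the observational law.

## 5. No observational data

An intervention with a random sign produces another regular mixture, so experimental data can also be screened. Intervening on node $a$ changes the effect of node $i$ from $\mu_i$ to $\mu_i-\mu_a\tau_{ai}$. Among any $k_0=\lceil4\Lambda/\omega^2\rceil$ nodes $a$, at least one preserves half of the largest effect.

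Below, *UCB on $S$* means Algorithm 1 restricted to the nodes in $S$, with $\mathcal C_i(J)=[-H,H]^J$.

> **Algorithm 2: Screening from experiments**
>
> If $K\le\max\{k_0,\sqrt{T/\ell}\}$, run UCB on all nodes. Otherwise, for $\varepsilon=1,\frac12,\frac14,\dots$, do the following until round $T$.
>
> 1. For each $a=1,\dots,k_0$, play node $a$ with independent uniform signs. Collect the number of fresh samples required by Proposition 1 at level $\varepsilon/2$, with $\delta=1/(2T^2)$ and with $\omega^2/3$ in place of $\omega$. Multiply the samples by $\omega/3$ and screen them. Let $S$ be the union of the $k_0$ lists.
> 2. Play each $i\in S$ until $w(n_i)\le\varepsilon$.
> 3. If $|\hat\tau_{pi}|\ge2\varepsilon$ for some $i\in S$, run UCB on $S$ for all remaining rounds.

**Theorem 4.** For every model in $\mathcal M(K,\infty)$, Algorithm 2 has regret

$$\mathcal R_T\le C\min\{\sqrt{KT\ell},\,T^{3/4}\ell^{1/4}\},\qquad C=C(L,\kappa,\omega,\Lambda).$$

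## 6. Discussion

Non-Gaussian noise removes the polynomial dependence of the regret on the number of arms, even when neither the graph nor the causal effects are identifiable from observational data. Theorem 1 quantifies what the confounders cost and what observational data save.

The results concern rates, and the constants are large. The index (8) requires polynomially many optimization problems of fixed dimension, but the exponent $M$ makes it impractical as written. Algorithm 2 needs only bivariate statistics. We do not claim that the dependence on $L$, $\kappa$, $\omega$ or $\Lambda$ is sharp, or that the upper bounds are sharp when there are known to be no non-Gaussian confounders. The proofs use both intervention signs, light tails and linear mixing of independent sources. We leave heavy tails and nonlinear confounding open.

---

# Supplementary Material: Proofs and Technical Details

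## S1. Constants in the main theorems

The constants $\rho,H,M,D$ are given by (5), and $H\ge1/\omega\ge1$. Put $d=1/(4HM)$. The letter $C$ denotes a constant that may change between occurrences. It depends only on $(L,\kappa,\omega)$ in Sections S2–S4, and may also depend on $\Lambda$ afterwards.

## S2. Some general bounds

Let $\mathcal E$ be the class of entire functions $f$ with $f(0)=1$ and $|f(z)|\le e^{L^2|z|^2/2}$. For a regular mixture, it contains every $\varphi_k$ and every $F_i$.

**Lemma S2.1.**

(a) A function $f\in\mathcal E$ has at most $4L^2t^2$ zeros in $|z|\le t$.

(b) There is $c_1=c_1(L,\rho)>0$ such that $\max_{t\in[\rho,2\rho]}\min_{|z|=t}|f(z)|\ge c_1$ for all $f\in\mathcal E$.

(c) If a source satisfies the inequality in Assumption 2, its moment generating function $\varphi$ has a zero in $|z|<R:=30L^2/\kappa$.

*Proof.* (a) Jensen's formula on the circle of radius $et$ bounds the number of zeros by $L^2e^2t^2/2$.

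(b) By Montel's theorem, $\mathcal E$ is compact under locally uniform convergence. The displayed functional is continuous. It is positive at every $f\in\mathcal E$, because $f$ has finitely many zeros in $|z|\le2\rho$.

(c) Suppose there is no such zero. Then $\psi=\log\varphi=z^2/2+\sum_{n\ge3}a_nz^n$ is holomorphic in $|z|<R$, with ${\rm Re}\,\psi\le L^2R^2/2$. Carathéodory's coefficient inequality gives

$$|a_n|\le2R^{-n}\sup{\rm Re}\,\psi\le L^2R^{2-n}.$$

For real $t$ with $|t|\le t_0:=R/(8L^2)$, it follows that

$$|\psi(t\sqrt{-1})+t^2/2|\le2L^2|t|^3/R\le t^2/4.$$

Since $|e^z-1|\le|z|e^{|z|}$, we obtain $|\varphi(t\sqrt{-1})-e^{-t^2/2}|\le2L^2|t|^3e^{-t^2/4}/R$. Esseen's smoothing inequality [24, Section XVI.3] bounds the Kolmogorov distance to $\Phi$ by

$$\frac1\pi\int_{-t_0}^{t_0}\frac{|\varphi(t\sqrt{-1})-e^{-t^2/2}|}{|t|}\,dt+\frac{24}{\pi\sqrt{2\pi}\,t_0}\le\Big(\frac8{\sqrt\pi}+\frac{192}{\pi\sqrt{2\pi}}\Big)\frac{L^2}R<\frac{30L^2}R=\kappa.$$

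This is a contradiction. ∎

The next lemma compares two atomic measures locally. Interpolating polynomials are used in a similar way for mixture models in [25].

**Lemma S2.2.** Let $p\in J$. Let $\nu$ and $\nu'$ each be a sum of at most $M$ unit point masses in $[-H,H]^J$, and suppose their moments of degree at most $D$ differ by at most $2\eta$. If $a$ is an atom of $\nu$, $a'$ is an atom of $\nu'$, and $\|a-a'\|_\infty\le d$, then

$$(a'_p-a_p)^2\le\int_{\|\theta-a\|_\infty\le1/(2H)}(\theta_p-a_p)^2\,d\nu+C\eta.$$

*Proof.* Let $Z$ be the union of the two supports, so $|Z|\le2M$. Join two points of $Z$ when their $\ell_\infty$ distance is at most $d$. Let $Z_1$ be the connected component containing $a$ and $a'$, and put $Z_2=Z\setminus Z_1$. Every point of $Z_1$ is within $2Md=1/(2H)$ of $a$.

For $y\in Z_1$ and $z\in Z_2$, choose a coordinate $j$ with $|y_j-z_j|>d$, and let $l_{yz}(\theta)=(\theta_j-z_j)/(y_j-z_j)$. The polynomial

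$$\chi(\theta)=1-\prod_{y\in Z_1}\Big(1-\prod_{z\in Z_2}l_{yz}(\theta)\Big)$$

equals one on $Z_1$ and zero on $Z_2$. Its degree is at most $|Z_1||Z_2|\le M^2$.

The sum of the absolute values of the coefficients is a submultiplicative norm on polynomials, and it is at most $(1+H)/d$ for each $l_{yz}$. Hence $f(\theta)=(\theta_p-a_p)^2\chi(\theta)$ has degree at most $D$ and norm at most $C$. Since $f\ge0$ on $Z$,

$$(a'_p-a_p)^2=f(a')\le\int f\,d\nu'\le\int f\,d\nu+C\eta=\int_{Z_1}(\theta_p-a_p)^2\,d\nu+C\eta.\qquad∎$$

**Lemma S2.3.** Under any policy, with probability at least $1-1/(2T)$, the bound $\|\hat\tau_i-\tau_i\|_\infty\le w(n_i)$ holds for all $i\le K$ in all rounds.

*Proof.* By (4), a signed observation from node $i$ equals $\tau_i+x(X-\tau_iX_i)$, where $X$ is a fresh observational draw. By (3), each coordinate of the error is conditionally centered and sub-Gaussian with parameter $\sigma=2L/\omega$.

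Fix $i$, $j$ and $n$, and stop the exponential supermartingale at the $n$th play of node $i$. The probability that this play occurs and leaves an error above $w(n)$ in coordinate $j$ is at most $2\exp\{-nw(n)^2/(2\sigma^2)\}=2e^{-2\ell}$. A union bound gives $2p^2Te^{-2\ell}=1/(2T)$. ∎

## S3. Proofs of results in Section 3

### S3.1 Proof of Lemma 1

(a) By Lemma S2.1(c), $\varphi_k$ has a zero $z$ with $|z|<R$. Then $|z/A_{ik}|<R/\omega=\rho\le\rho_i$.

(b) Lemma S2.1(a) gives $m_{ik}\le4L^2(2\rho|A_{ik}|)^2=H^2A_{ik}^2$. Summing over $k$ bounds the mass. If $m_{ik}>0$, then $|A_{ik}|\ge1/H$, so $|A_{jk}/A_{ik}|\le H$ for all $j$.

(c) Since $m_{ik}$ is a nonnegative integer, $m_{ik}\le m_{ik}^2\le H^4A_{ik}^4$. Therefore

$$\sum_is_i\le H^4\sum_kA_{pk}^2\sum_iA_{ik}^2\le H^4\Lambda.$$

(d) Where $F_i(u)\ne0$, formula (6) is the derivative $\partial_{v_{j_1}}\cdots\partial_{v_{j_q}}\log\mathbb Ee^{uX_i+v^\top X}$ at $v=0$. Independence of the sources gives

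$$Q_{i,\alpha}(u)=\sum_kA_{j_1k}\cdots A_{j_qk}\,(\log\varphi_k)^{(q)}(A_{ik}u).$$

Terms with $A_{ik}=0$ are constant in $u$. If $\varphi_k(A_{ik}u)$ has a zero of multiplicity $m$ at $u_0$, the principal part of the $k$th term there is

$$m(-1)^{q-1}(q-1)!\,\frac{A_{j_1k}\cdots A_{j_qk}}{A_{ik}^q}\,(u-u_0)^{-q}.$$

The function $u^{q-1}(u-u_0)^{-q}$ has residue one at $u_0$. The residue theorem now gives (7). ∎

### S3.2 Proof of Lemma 2

For large enough $C_0$, the condition $\eta\le1$ implies $N\ge G$, so the block size $n$ is at least $N/(2G)$. Fix $i$ and $\alpha$, and let $h$ be the error of the empirical version of $F_{i,\alpha}$ on one block.

Every coordinate of $X$ is $L$-sub-Gaussian. Hölder's inequality therefore gives, for $|u|=4\rho$,

$$\mathbb E|h(u)|^2\le n^{-1}\mathbb E[X_\alpha^2e^{8\rho|X_i|}]\le C/n.$$

By Cauchy's integral formula, $\sup_{|u|\le2\rho}|h(u)|$ is at most twice the average of $|h|$ on $|u|=4\rho$. Hence, with probability at least $3/4$, this supremum is at most $e_0=C/\sqrt n$.

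By Hoeffding's inequality, more than half of the blocks satisfy this bound, except with probability $e^{-G/8}$. In that case the selected ball has radius at most $2e_0$ and contains one of these good blocks. Its center then has error at most $3e_0$. There are at most $p^{D+2}$ pairs $(i,\alpha)$. Thus, with probability at least $1-\delta$, all the functions are estimated uniformly on $|u|\le2\rho$ within

$$e_1=C_1\sqrt{\log(p/\delta)/N}=C_1\eta/C_0,$$

where $C_1$ does not depend on $C_0$.

Take $C_0$ large enough that $e_1\le c_1/4$. By Lemma S2.1(b) and the choice of $\rho_i$, we have $|\widehat F_i|\ge3c_1/4$ and $|F_i|\ge c_1/2$ on $|u|=\rho_i$. The radius is therefore admissible. On this circle, the true and estimated numerators in (6) are bounded, and the denominators are bounded away from zero. The error in (7) is consequently at most $Ce_1$. This is at most $\eta$ after enlarging $C_0$. ∎

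### S3.3 Proof of Proposition 1

The sample size gives $\eta\le\varepsilon^2/4$. Work on the event of Lemma 2. If $i$ has a visible source as in the statement, Lemma 1(a) gives $s_i\ge\varepsilon^2$, so $i\in\widehat S$. Every $i\in\widehat S$ has $s_i\ge\varepsilon^2/2$, and Lemma 1(c) bounds the number of such nodes. ∎

## S4. Proof of Theorem 2

**Lemma S4.1.** Every source is near at most one node, and hence $K_a\le r$. For any admissible radii, the quantities

$$v_i=\int_{\|\theta-\tau_i\|_\infty\le1/(2H)}(\theta_p-\mu_i)^2\,d\nu_i,\qquad i\le K,$$

vanish unless $i$ is aliased, and satisfy $\sum_iv_i\le4H^4$.

*Proof.* Suppose source $k$ is near two distinct nodes $i$ and $j$. By (2), we may assume $\tau_{ji}=0$. Then (9) for node $i$ gives $|A_{jk}|\le|A_{ik}|/(2H)<1/H$, contradicting (9) for node $j$.

Since $m_{ik}>0$ implies $|A_{ik}|\ge1/H$,

$$v_i=\sum_{k\text{ near }i}m_{ik}(A_{pk}/A_{ik}-\mu_i)^2.$$

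Each own noise is near its own node, where it contributes zero, and is therefore near no other node. Gaussian sources have $m_{ik}=0$. Thus $v_i>0$ only if $i$ is aliased. Finally, Lemma 1(b) and (3) give

$$\sum_iv_i\le2H^2\sum_i\sum_{k\text{ near }i}A_{pk}^2+2H^2\sum_i\mu_i^2\le2H^2+2H^2\omega^{-2}\le4H^4.\qquad∎$$

*Proof of Theorem 2.* Work on the event of Lemma S2.3 and, if $\eta\le1$, also on that of Lemma 2. The complement has probability at most $1/T$ and contributes at most $2/\omega$ to the regret.

If $\eta\le1$, the projection of $\nu_i$ onto any $J\in\mathcal J$ is feasible, and by Lemma 1(a) it has the atom $(\tau_i)_J$. Otherwise $\mathcal C_i(J)$ is the whole cube. In both cases $(\tau_i)_J\in\mathcal C_i(J)$, so $U(i,x)\ge x\mu_i$ for every arm. The arm that is played therefore satisfies

$$U(i,x)\ge\mu^*,\qquad\Delta:=\mu^*-x\mu_i\le U(i,x)-x\mu_i. \tag{S4.1}$$

**(a) Plays within a given set of nodes.** By (8) and (S4.1), $\Delta\le2w(n_i)$. The first play of a node costs at most $2/\omega$. A node played $n$ times thus costs at most $C\sqrt{n\ell}$. By the Cauchy–Schwarz inequality, the plays of the nodes in any set $S$ cost at most

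$$C\sqrt{|S|T\ell}. \tag{S4.2}$$

Taking all $K$ nodes proves the first bound of the theorem. The second is trivial if $\eta>1$ or $N=0$. It also holds if $\mu^{*2}\le4\eta$, since the total cost is then at most $4T\sqrt\eta\le CT(\ell/N)^{1/4}$. Assume from now on that $\eta\le1$ and $\mu^{*2}>4\eta$.

**(b) Early plays.** Call a play of node $i$ *early* if $2w(n_i)>d$. Each node has at most $C\ell$ early plays.

Every atom $\theta$ of a feasible measure satisfies $\theta_p^2\le s_i+2\eta$. By (S4.1), a node that is played has $s_i\ge\mu^{*2}-2\eta\ge\mu^{*2}/2$. By Lemma 1(c), there are at most $2H^4\Lambda/\mu^{*2}$ such nodes. The early plays therefore cost at most

$$2\mu^*\min\{T,\,C\Lambda\ell/\mu^{*2}\}\le C\sqrt{\Lambda T\ell}.$$

**(c) Later plays.** Form a set $J_i\in\mathcal J$ as follows. Include $p$. For each atom $\theta$ of $\nu_i$ with $\|\theta-\tau_i\|_\infty>1/(2H)$, include one coordinate attaining this norm. An atom of $\nu_i$ is then within $1/(2H)$ of $\tau_i$ on the coordinates $J_i$ if and only if it is so on all coordinates.

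If $2w(n_i)\le d$, every $\theta$ allowed in (8) for $J=J_i$ is within $d$ of $(\tau_i)_{J_i}$. Apply Lemma S2.2 to the projection of $\nu_i$ and a feasible measure having $\theta$ as an atom. This gives $(\theta_p-\mu_i)^2\le v_i+C\eta$. By (S4.1),

$$\Delta\le\sqrt{v_i}+C\sqrt\eta.$$

For $h\ge0$, let $S_h=\{i:v_i>h^2\}$. Use (S4.2) on $S_h$ and the last display elsewhere. The later plays cost at most

$$C\sqrt{|S_h|T\ell}+hT+CT\sqrt\eta.$$

By Lemma S4.1, $|S_0|\le K_a$, and $|S_h|\le4H^4/h^2$ for $h>0$. Choosing the better of $h=0$ and $h=(\ell/T)^{1/4}$ completes the proof. ∎

## S5. Proof of Theorem 4

If $K\le\max\{k_0,\sqrt{T/\ell}\}$, then (S4.2) gives $\mathcal R_T\le C\min\{T,\sqrt{KT\ell}\}\le CT^{3/4}\ell^{1/4}$. Otherwise $T^{3/4}\ell^{1/4}\le\sqrt{KT\ell}$, so it suffices to prove the bound $CT^{3/4}\ell^{1/4}$. Since $\mathcal R_T\le2\mu^*T$, we may assume that $\mu^*>(\ell/T)^{1/4}$.

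**(a) The screened data.** By (4), playing node $a$ with a uniform sign $\zeta$ produces

$$(A-\tau_aA_{a\cdot})\xi+\tau_a\zeta.$$

The sign is one more standardized source, and it is $1$-sub-Gaussian. By (2) and (3), $\|\tau_a\|_2\le\sqrt\Lambda/\omega$. The new mixing matrix therefore has row norms at most $3/\omega$ and column norms at most $2\sqrt\Lambda/\omega$. After multiplication by $\omega/3$, it defines a regular mixture.

For $i\le K$ with $i\ne a$, the unscaled column of source $i$ is $\omega_i(\tau_i-\tau_a\tau_{ai})$. By (2), its $i$th entry is $\omega_i$. Its $p$th entry is $\omega_i(\mu_i-\mu_a\tau_{ai})$. After scaling, source $i$ is thus visible at $i$ with constant $\omega^2/3$, and the ratio in Proposition 1 is $\mu_i-\mu_a\tau_{ai}$.

Let $i^*$ be a node with $|\mu_{i^*}|=\mu^*$. Since $\sum_a\tau_{ai^*}^2\le\Lambda/\omega^2$, some $a\le k_0$ has $|\tau_{ai^*}|\le1/2$. This $a$ differs from $i^*$, and

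$$|\mu_{i^*}-\mu_a\tau_{ai^*}|\ge\mu^*/2.$$

At most $T$ screenings are completed, each on fresh samples. With probability at least $1-1/T$, all of them succeed and the event of Lemma S2.3 holds. On this event, each completed list $S$ at level $\varepsilon$ has $|S|\le C/\varepsilon^2$, and it contains $i^*$ if $\mu^*\ge\varepsilon$.

**(b) The stages.** If the test in Step 3 succeeds, then $\mu^*\ge\varepsilon$, so the final UCB phase includes $i^*$. Conversely, the test succeeds whenever $\mu^*\ge3\varepsilon$. Every stage reached after the first therefore has $\varepsilon>\mu^*/6$. The first has $\varepsilon=1\ge\omega\mu^*$.

Steps 1 and 2 of a stage last at most $C\ell/\varepsilon^4$ rounds. Over all stages, they last at most $C\ell/\mu^{*4}$ rounds, each costing at most $2\mu^*$. The final list has at most $C/\mu^{*2}$ nodes. By the argument for (S4.2),

$$\mathcal R_T\le C\Big(\frac\ell{\mu^{*3}}+\frac{\sqrt{T\ell}}{\mu^*}\Big)+\frac2\omega\le CT^{3/4}\ell^{1/4}.\qquad∎$$

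## S6. Proofs of Theorems 1 and 3

### S6.1 A testing lemma

**Lemma S6.1.** Let $1\le k\le K-1$, and let $P_0,\dots,P_k$ be models with the following properties.

- In every model, $\mu_K=\varepsilon/2$. In $P_i$ with $i\ge1$, also $\mu_i=\varepsilon$. All other effects on $Y$ are zero.
- For one sample, the Kullback–Leibler divergence ${\rm KL}(P_0\|P_i)$ is at most $2\varepsilon^2$ under an intervention on node $i$. It is at most $b$ under observation and under every other intervention.

If $(N+T)b+2\varepsilon^2T/k\le1$, every policy has regret at least $\varepsilon T/(16e)$ in one of these models.

*Proof.* Choose $i\le k$ whose expected number of plays under $P_0$ is at most $T/k$. By the chain rule, the divergence between the laws of the complete history under $P_0$ and $P_i$ is at most one.

Let $E$ be the event that node $K$ is played at most $T/2$ times. The two regrets sum to at least $(\varepsilon T/4)\{P_0(E)+P_i(E^c)\}$. The Bretagnolle–Huber inequality [2, Theorem 14.2] states that $P(E)+Q(E^c)\ge\frac12e^{-{\rm KL}(P\|Q)}$, which gives the claim. ∎

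### S6.2 Proof of Theorem 1

**(a) Upper bounds.** For $N\ge T$, apply Theorem 2, using $\min\{r,\sqrt T\}\ge1$ and $N\ge(N+T)/2$. For $N<T$, we have $K_{\rm eff}\ge\min\{K,\sqrt T\}/\sqrt2$, and Theorem 4 applies. If $K\ge16T^2$, then $\ell\le2\log K$, so the second upper bound follows from Theorem 4 and $\mathcal R_T\le2T/\omega$.

**(b) The common construction.** Let $\zeta_j,\zeta_j'$ be independent uniform signs, and let $W\sim\mathcal N(0,1/2)$ be independent of them. For $\varepsilon\le1/4$, consider

$$X_j=\frac{\zeta_j+\zeta'_j}2\quad(j\le K),\qquad Y=\frac\varepsilon2X_K+Z+W, \tag{S6.1}$$

with $Z$ specified below. The own noise of $Y$ is $\sqrt2\,W$. Unless stated otherwise, that of $X_j$ is $(\zeta_j+\zeta_j')/\sqrt2$.

Both $\zeta_j$ and $(\zeta_j+\zeta'_j)/\sqrt2$ are $1$-sub-Gaussian. Each has an atom of mass $1/2$, and so is at Kolmogorov distance at least $1/4$ from $\Phi$. In every model below, $\omega_j\ge1/2$ and ${\rm Var}(Y-W)\le1/16$. Since $(X_1,\dots,X_K,W)$ has covariance $I/2$, the largest eigenvalue of ${\rm Cov}(X)$ is at most $(2^{-1/2}+1/4)^2<1$. Assumptions 1 and 2 therefore hold.

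**(c) One hidden confounder.** Take $k=K-1$. In $P_0$, let $Z=0$. In $P_i$, let $\zeta_i$ be the own noise of $X_i$, let $\zeta_i'$ be latent, and put

$$Z=\varepsilon(X_i-\zeta_i').$$

These models lie in $\mathcal M(K,1)$ and have the effects required by Lemma S6.1.

Suppose node $i$ is not intervened on. Given $X_1,\dots,X_K$, under $P_i$ we have $Z=0$ if $X_i\ne0$, and $Z=\pm\varepsilon$ with equal probabilities otherwise. The comparison is thus between a normal law and a symmetric normal mixture, as in [26]. With $m=\sqrt2\,\varepsilon$ and $g$ standard normal, the likelihood ratio is $e^{-m^2/2}\cosh(mg)$. Using $\log\cosh y\ge y^2/2-y^4/12$ and ${\rm KL}\le\chi^2$, the divergences for one sample satisfy

$${\rm KL}(P_0\|P_i)\le m^4/4=\varepsilon^4,\qquad{\rm KL}(P_i\|P_0)\le\cosh(m^2)-1\le4\varepsilon^4. \tag{S6.2}$$

Under $do(X_i=x)$, $Z$ is uniform on $\{0,2\varepsilon x\}$, and convexity gives ${\rm KL}(P_0\|P_i)\le2\varepsilon^2$. Apply Lemma S6.1 with $b=\varepsilon^4$ and $\varepsilon=\frac14\min\{(N+T)^{-1/4},\sqrt{k/T}\}$. This gives

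$$\mathcal R_T^*\ge c\sqrt{T\min\{K,\,T/\sqrt{N+T}\}}. \tag{S6.3}$$

**(d) Exchangeable confounders.** Take $k=\min\{r,K-1,\lfloor\sqrt T\rfloor\}$ and $\varepsilon=\frac14\sqrt{k/T}$. In $P_0$, for each $j\le k$, let $\zeta_j$ be the own noise of $X_j$ and let $\zeta_j'$ be latent. Put

$$Z=\frac\varepsilon2\sum_{j\le k}\zeta_j',$$

so that ${\rm Var}(Z)\le1/64$. In $P_i$, exchange the roles of $\zeta_i$ and $\zeta'_i$, and replace the term $\varepsilon\zeta_i'/2$ by $\varepsilon(X_i-\zeta_i/2)$. Each model has $k\le r$ latent sources.

Unless node $i$ is intervened on, the two terms are the same random variable, so $b=0$. Under $do(X_i=x)$, the two laws differ by a shift of $\varepsilon x$ in $Y$. Because of the independent noise $W$, their divergence is at most $\varepsilon^2$. Lemma S6.1 gives

$$\mathcal R_T^*\ge c\sqrt{T\min\{K,r,\sqrt T\}}. \tag{S6.4}$$

The two minima in (S6.3) and (S6.4) sum to at least $K_{\rm eff}$. This proves the first lower bound.

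**(e) The logarithm.** Let $K\ge16T^2$ and $N\le T$. Use the models in (c) with $\varepsilon=\frac14\min\{1,(\log K/T)^{1/4}\}$. Let $E_i$ be the event that node $i$ is ever played. Some $i\le K-1$ has

$$P_0(E_i)\le T/(K-1)\le1/(2\sqrt K).$$

Let $P_i'$ be the environment that agrees with $P_i$, except that interventions on node $i$ return samples from $P_0$. The two agree until node $i$ is first chosen, so $P_i'(E_i)=P_i(E_i)$. By (S6.2), the complete histories satisfy

$${\rm KL}(P_i'\|P_0)\le8T\varepsilon^4\le(\log K)/32.$$

Data processing gives ${\rm KL}(P'_i\|P_0)\ge P_i'(E_i)\log(2\sqrt K)-\log2$. Since $K\ge16$, it follows that $P_i(E_i)\le1/16+1/3<1/2$. On $E_i^c$, every round costs at least $\varepsilon/2$ under $P_i$. The regret is therefore at least $\varepsilon T/4$. ∎

### S6.3 Proof of Theorem 3

(a) Use the models of Section S6.2(c), with standard normal variables in place of all the signs. In $P_0$, now let $Z$ be an independent $\mathcal N(0,\varepsilon^2/2)$ variable, absorbed into the own noise of $Y$. Assumption 1 holds as before.

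In $P_i$, unless node $i$ is intervened on, $Z=\varepsilon(\zeta_i-\zeta_i')/2$ has this same law and is independent of $X_1,\dots,X_K$. Thus $b=0$. Under $do(X_i=x)$, the divergence is

$${\rm KL}\big(\mathcal N(0,\tfrac12+\tfrac{\varepsilon^2}2)\,\big\|\,\mathcal N(\varepsilon x,\tfrac12+\varepsilon^2)\big)\le\tfrac12\varepsilon^2+\varepsilon^2\le2\varepsilon^2.$$

Apply Lemma S6.1 with $k=K-1$ and $\varepsilon=\frac14\min\{1,\sqrt{k/T}\}$.

(b) Let $k=\min\{K,\lfloor\Lambda\rfloor\}$ and $V=\{1,\dots,k\}\cup\{p\}$. Let $\zeta_0,\dots,\zeta_p$ be independent uniform signs. In $P_0$, let $\zeta_0$ be latent, and put $X_j=(\zeta_0+\zeta_j)/2$ for $j\in V$ and $X_j=\zeta_j/2$ otherwise. The largest covariance eigenvalue is at most $(k+1)/2\le\Lambda$.

For $i\le k$, define $P_i$ by making $\zeta_0$ the own noise of $X_i$, making $\zeta_i$ latent, and setting

$$X_j=X_i+(\zeta_j-\zeta_i)/2,\qquad j\in V\setminus\{i\}.$$

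This model lies in $\mathcal M(K,1)$. It has $\mu_i=1$, and all other effects on $Y$ are zero. It produces the same distributions as $P_0$ unless node $i$ is intervened on.

Let $t=\min\{T,\lfloor k/2\rfloor\}$. Under $P_0$, some $i\le k$ remains unplayed during the first $t$ rounds with probability at least $1/2$. That event has the same probability under $P_i$, where each of those rounds costs one. The regret under $P_i$ is at least $t/2$. ∎
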